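\documentclass[11pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb R}
\def\tc{{\mathsf{TC}}}

\title[Motion planning and lifting functions]{Motion planning in an environment whose changes are known in advance: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Farber, Kurz and Pillin proved that, for a locally trivial bundle of configuration spaces over a paracompact Hausdorff base, motion planning has the same topological complexity whether the external conditions are stationary or move in a way known in advance. We give a short proof of their theorem. It consists of checking one formula, which converts a motion algorithm for stationary conditions into one for moving conditions. The formula needs only a lifting function, so it applies to every Hurewicz fibration, and parallel transport need not be invertible. The proof uses neither an auxiliary fibration of path spaces nor the homotopy invariance of sectional category.
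\end{abstract}

\maketitle

\section{Motion planning under stationary and moving external conditions}\label{sec:1}

\subsection{} Suppose that a robot has to cross a factory floor on which other machines move according to a timetable. Is it harder to plan its motion than it would be if the machines stood still?

In the parametrised approach of Cohen, Farber and Weinberger \cite{CFW21, CFW22}, the situation is described by a continuous map $p:E\to B$. A point $b\in B$ is a state of the environment, and the fibre $p^{-1}(b)$ consists of the states which $b$ leaves available to the robot.

\subsection{} Let $I=[0,1]$. All path spaces carry the compact-open topology. For stationary conditions, the spaces of inputs and outputs of a motion algorithm are
$$E^2_B=\{(e,e')\in E\times E;\ p(e)=p(e')\},\qquad E^I_B=\{\omega\in E^I;\ p\circ\omega \mbox{ is constant}\}.$$
For moving conditions, the timetable $\gamma\in B^I$ is also given, and the space of inputs is
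$$Z=B^I\times_{B^2}E^2=\{(\gamma,e,e')\in B^I\times E\times E;\ p(e)=\gamma(0),\ p(e')=\gamma(1)\}.$$
The {\it motion algorithms} for the two problems are the sections, possibly discontinuous, of the maps
\begin{align*}
\Pi&: E^I_B\to E^2_B, & \Pi(\omega)&=(\omega(0),\omega(1)),\\
\tilde\Pi&: E^I\to Z, & \tilde\Pi(\omega)&=(p\circ\omega,\omega(0),\omega(1)).
\end{align*}

\begin{definition}[\cite{CFW21}, \cite{FKP}]\label{def:tc}
The number $\tc[p:E\to B]$ is the least $k\ge 0$ for which $E^2_B$ is a union of $k+1$ open sets, each carrying a continuous section of $\Pi$. It is $\infty$ if there is no such $k$. The number $\widetilde\tc[p:E\to B]$ is defined in the same way using $Z$ and $\tilde\Pi$.
\end{definition}

\subsection{}\label{sec:earlier} Farber, Grant and Yuzvinsky \cite[Theorem 3.1]{FGY} considered point obstacles following a fixed trajectory in Euclidean space, and used isotopy extension to bring the obstacles to rest. Gonz\'alez and Grant \cite{GG} obtained a sequential version. The general result is due to Farber, Kurz and Pillin \cite[Theorem 8]{FKP}: the two numbers of Definition \ref{def:tc} coincide for every locally trivial bundle over a paracompact Hausdorff base.

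Their proof starts from a lifting function for $p$ and has three further ingredients:
\begin{enumerate}
\item[(a)] $\tilde\Pi$ is a Hurewicz fibration. This is \cite[Lemma 6]{FKP}, proved in the appendix of that paper by relative homotopy lifting.
\item[(b)] The space $Z$ deforms onto a copy of $E^2_B$.
\item[(c)] The sectional category of a fibration is unchanged by such a deformation of its base.
\end{enumerate}
They also give an argument based on an explicit algorithm \cite[Theorem 9]{FKP}, under the extra assumption that parallel transport along every path is a homeomorphism. We know of no other proofs.

\subsection{} In \S\ref{sec:3} we start from an arbitrary lifting function and write down the required sections of $\tilde\Pi$. This removes (a), (b) and (c), and no assumption on parallel transport is made. We state the theorem for all Hurewicz fibrations. The first argument of \cite{FKP} can also be adapted to that generality, so our contribution is the shorter proof and the algorithm which it provides. The ideas taken from earlier work are listed in \S\ref{sec:credit}.

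\section{Lifting functions}\label{sec:2}

We recall here the two textbook facts that we need.

\subsection{} A {\it lifting function} for $p:E\to B$ assigns to each pair $(x,\gamma)\in E\times B^I$ with $p(x)=\gamma(0)$ a path $L(x,\gamma)\in E^I$, which depends continuously on $(x,\gamma)$ and satisfies
\begin{equation}\label{eq:L}
L(x,\gamma)(0)=x,\qquad p\big(L(x,\gamma)(t)\big)=\gamma(t)\quad\mbox{for } t\in I.
\end{equation}

\begin{theorem}[See \cite{H} and \cite{Sp}, Chapter 2, \S 7, Theorems 8 and 13]\label{thm:hur}
Every Hurewicz fibration has a lifting function. Every locally trivial bundle over a paracompact Hausdorff base is a Hurewicz fibration.
\end{theorem}

\subsection{}\label{sec:exp} The second fact is the exponential law: a map $f:Y\to X^I$ is continuous if and only if $(y,t)\mapsto f(y)(t)$ is continuous on $Y\times I$; see \cite{Sp}, Introduction, \S 2. For instance, the reversed path and the shifted path
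$$\overline\gamma(t)=\gamma(1-t),\qquad \gamma_a(t)=\gamma(\min\{a+t,1\})$$
depend continuously on $\gamma\in B^I$ and $a\in I$.

\section{The case of a known motion of the external conditions}\label{sec:3}

\subsection{} We now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $p:E\to B$ be a Hurewicz fibration, for example a locally trivial bundle over a paracompact Hausdorff base. Then
$$\widetilde\tc[p:E\to B]=\tc[p:E\to B].$$
\end{theorem}

\begin{proof}
Let $i:E^2_B\to Z$ send $(e,e')$ to $(c,e,e')$, where $c$ is the constant path at $p(e)$. If $s'$ is a continuous section of $\tilde\Pi$ over $W\subset Z$, then $s'\circ i$ is a continuous section of $\Pi$ over $i^{-1}(W)$. Pulling back open covers by $i$ gives $\tc\le\widetilde\tc$.

For the opposite inequality, choose a lifting function $L$. For $z=(\gamma,e,e')\in Z$ put
$$\beta_z(t)=L(e',\overline\gamma)(1-t),\qquad Q(z)=(e,\beta_z(0)).$$
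The path $\beta_z$ lies over $\gamma$ and ends at $e'$, and $Q$ is a continuous map $Z\to E^2_B$.

Let $s$ be a continuous section of $\Pi$ over a subset $U\subset E^2_B$. For $z\in Q^{-1}(U)$, the path $\sigma_z=s(Q(z))$ joins $e$ to $\beta_z(0)$ in the fibre over $\gamma(0)$. Define
\begin{equation}\label{eq:main}
\tilde s(z)(t)=
\begin{cases}
L\big(\sigma_z(2t),\,\gamma\big)(t), & 0\le t\le 1/2,\\[3pt]
L\big(\beta_z(2t-1),\,\gamma_{2t-1}\big)(1-t), & 1/2\le t\le 1.
\end{cases}
\end{equation}
Both lines make sense, since $\sigma_z(2t)$ lies over $\gamma(0)$ and $\beta_z(2t-1)$ lies over $\gamma(2t-1)=\gamma_{2t-1}(0)$. They agree at $t=1/2$, since $\sigma_z(1)=\beta_z(0)$ and $\gamma_0=\gamma$. Each line is continuous in $(z,t)$, so $\tilde s:Q^{-1}(U)\to E^I$ is continuous by \S\ref{sec:exp}.

By (\ref{eq:L}), the first line projects to $\gamma(t)$, the second projects to $\gamma_{2t-1}(1-t)=\gamma(t)$, and
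$$\tilde s(z)(0)=\sigma_z(0)=e,\qquad \tilde s(z)(1)=\beta_z(1)=e'.$$
Thus $\tilde s$ is a continuous section of $\tilde\Pi$ over $Q^{-1}(U)$. Pulling back open covers by $Q$ gives $\widetilde\tc\le\tc$.
\end{proof}

\subsection{}\label{sec:credit} Formula (\ref{eq:main}) has a simple meaning. The concatenation of $\sigma_z$ and $\beta_z$ leads from $e$ to $e'$, but at time $t$ it is behind the timetable by $\min\{t,1-t\}$. We let each of its points catch up by following the lifting function for exactly that long. The delay vanishes at $t=0$ and $t=1$, so the endpoints stay in place.

Stopping a lifted path after a variable time, equal to zero where nothing should move, is a classical device. Hurewicz \cite{H} used it to obtain regular lifting functions over a metric base, and Str{\o}m \cite[Theorem 3]{St} used it to prove a relative lifting theorem.

The inequality $\tc\le\widetilde\tc$ is proved exactly as in \cite{FKP}, and $Q$ is the final stage of the deformation (b) of \S\ref{sec:earlier}. The first line of (\ref{eq:main}) is modelled on the algorithm of \cite[\S 3.4]{FKP},
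\begin{equation}\label{eq:fkp}
\hat s(z)(t)=L\big(s(e,P_\gamma^{-1}(e'))(t),\,\gamma\big)(t),\qquad\mbox{where}\quad P_\gamma(x)=L(x,\gamma)(1).
\end{equation}
In (\ref{eq:fkp}) the last point of the path is transported along the whole of $\gamma$, which is why the parallel transport $P_\gamma$ has to be inverted. In (\ref{eq:main}) the last point is transported for zero time.

\subsection{Complexity of individual algorithms} The same formula gives the counterpart of \cite[Theorem 9]{FKP} without the assumption on $P_\gamma$. Define the {\it complexity} $\kappa(s)$ of a motion algorithm $s$ as the least $k$ for which its domain splits into $k+1$ subsets such that the restriction of $s$ to each is continuous. Put $\kappa(s)=\infty$ if there is no such $k$. Call $s$ {\it optimal} if no algorithm for the same problem has smaller complexity. A lifting function is {\it regular} if it lifts constant paths to constant paths.

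\begin{theorem}\label{thm:alg}
Let $L$ be a lifting function for $p:E\to B$, let $s:E^2_B\to E^I_B$ be a section of $\Pi$, and let $\tilde s:Z\to E^I$ be the section of $\tilde\Pi$ given by (\ref{eq:main}). Then $\kappa(\tilde s)\le\kappa(s)$. Equality holds if $s$ is optimal, and then $\tilde s$ is optimal too. If $L$ is regular, equality holds for every $s$.
\end{theorem}

\begin{proof}
We saw that $\tilde s|_{Q^{-1}(U)}$ is continuous whenever $s|_U$ is, for any subset $U$. Hence $\kappa(\tilde s)\le\kappa(s)$. If $s$ is optimal, then every section $s'$ of $\tilde\Pi$, including $\tilde s$, satisfies $\kappa(s')\ge\kappa(s'\circ i)\ge\kappa(s)$. If $L$ is regular, then $Q\circ i={\rm id}$ and $s(e,e')(t)=\tilde s(i(e,e'))(t/2)$, so $\kappa(s)\le\kappa(\tilde s)$.
\end{proof}

This proof also applies to the algorithm (\ref{eq:fkp}), provided that each $P_\gamma$ is invertible and $P_\gamma^{-1}(e')$ is continuous in $(\gamma,e')$. One takes $Q(z)=(e,P_\gamma^{-1}(e'))$, and for regular $L$ one has $\hat s\circ i=s$.

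\subsection{} The proof of \cite[Theorem 9]{FKP} treats algorithms of minimal complexity. For arbitrary $s$ and $L$, equality can fail with either formula. Let $B$ be a point, $E=\R$ and $L(x,\gamma)(t)=\lambda(t)x$, where $\lambda$ is continuous, vanishes on $[1/6,2/3]$ and has $\lambda(0)=\lambda(1)=1$. Choose a continuous function $\psi\not\equiv 0$ supported in $[1/3,2/3]$ and put
$$s(x,x')(t)=(1-t)x+tx'+{\rm sign}(x)\,\psi(t).$$
Then $s$ is discontinuous. However, $\lambda(t)\psi(2t)$ and $\lambda(t)\psi(t)$ vanish identically, so $\tilde s$ and $\hat s$ are continuous.

\section{Example: a robot and a moving wall}\label{sec:4}

\subsection{} Consider a point robot on a line, between a fixed wall at $0$ and a moving wall at $b\ge 0$. Here
$$B=[0,\infty),\qquad E=\{(b,x);\ 0\le x\le b\},\qquad p(b,x)=b.$$
The rule \lq\lq stay as close to the starting position as the wall allows\rq\rq\ is a lifting function:
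$$L((b,x),\gamma)(t)=\big(\gamma(t),\,\min\{x,\gamma(t)\}\big).$$
The fibre over $0$ is a point and the other fibres are segments. Hence no lifting function for $p$ has invertible parallel transport along all paths, and (\ref{eq:fkp}) is not available.

\subsection{} Let $s$ be motion at constant speed in each fibre. Given a timetable $\gamma$, an initial position $x\in[0,\gamma(0)]$ and a target $x'\in[0,\gamma(1)]$, formula (\ref{eq:main}) places the robot at
$$
\xi(t)=
\begin{cases}
\min\big\{(1-2t)x+2t\min\{x',\gamma(0)\},\ \gamma(t)\big\}, & 0\le t\le 1/2,\\[3pt]
\min\big\{x',\ \gamma(2t-1),\ \gamma(t)\big\}, & 1/2\le t\le 1.
\end{cases}
$$
This motion starts at $x$, ends at $x'$, stays between the walls, and depends continuously on $(\gamma,x,x')$.

\end{document}
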